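# Sharp Power Thresholds for Energy Neutrality of Lossless Battery Fleets under Myopic Rainflow-Cost Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract—** A battery fleet can follow a regulation request by minimizing, at every step, its rainflow aging and power wear costs. This myopic optimum is the regret benchmark of Optimization-based Ramping Reserve Allocation (ORRA), a scheme that also aims at energy-neutral operation. We determine when the two aims are compatible, for lossless batteries that share a charging mode and a power-law stress exponent. The request is exogenous, with bounded cumulative energy and peak power $R$. Two explicit thresholds $R_0\le R_1$ govern the worst-case drift of an individual battery over $T$ steps. Up to $R_0$ the drift is bounded. Between the thresholds it is sublinear, with worst-case exponent $1-(1+o(1))/\log_2\rho$ as the cost heterogeneity $\rho$ grows. Above $R_1$, which is roughly half the fleet rating, there are costs and a periodic request for which no algorithm makes drift, dynamic regret and power imbalance all sublinear. At full rated power this holds for almost all aging coefficients.

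**Index Terms—** Battery Energy Storage System, Energy Neutrality, Rainflow Counting, Dynamic Regret, Lower Bounds.

## I. INTRODUCTION

Battery Energy Storage Systems (BESSs) respond quickly but hold little energy, so they are best used on regulation signals that are energy-neutral. When several batteries are aggregated, the signal must be divided among them. The ORRA scheme of Xu, Parisio, Li, Dong and Ding [1] does this by tracking the allocation with the least instantaneous aging and wear cost. Its analysis bounds the dynamic regret against that allocation. Its energy neutrality is argued from the zero mean of the signal and illustrated by simulation.

We ask whether neutrality of every battery can be guaranteed alongside such a regret bound. Three lines of work bear on this question.

*1) Energy Neutrality:* A neutral request bounds the sum of the stored energies, but not the individual terms. Rules driven by the State-of-Charge (SoC) control the terms directly. For example, Elsaadany and Almassalkhi [2] bound the SoC spread under a priority rule when power-to-energy ratios are equal. Greedy rules for unserved energy [3] and the capacity cost of causal dispatch [4] have also been studied. These results do not involve cycle aging.

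*2) Cycle Aging:* Shi *et al.* [5] proved that the rainflow cost is convex and gave a single-battery policy with a bounded optimality gap. The cost has since been used for market bids [6] and economic dispatch [7]. For fleets, Srinivasa *et al.* [8] argue informally that greedy decisions can lead to deep cycles later, and turn to reinforcement learning. We know of no earlier upper or lower bound on the drift caused by myopic rainflow dispatch.

*3) Ratcheting:* In plasticity, a bounded cyclic load can produce unbounded strain [9]. The drift studied here is analogous. From that field we borrow the play operator [10] and the idea of analyzing rainflow counts through hysteresis [11].

Order the power ratings as $P_1\le\dots\le P_N$, and let $P(A)$ be the total rating of a set $A$. Define

$$R_1=\min_{A}\max\{P(A),P(A^c)\},\qquad R_0=\min\{P_2+P_3,\;R_1\},\tag{1}$$

with $R_0=R_1$ if $N=2$. In the lossless model of Section II, we obtain the following.

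- For $R\le R_0$, myopic dispatch has bounded drift for all cost coefficients (Theorem 1).
- For $R\le R_1$, the drift is $O(T^{1-1/\log_2(8(N+2)\rho)})$ (Theorem 2). For every $R\in(R_0,R_1]$, a recursive request and suitable coefficients attain the exponent $1-(1+o(1))/\log_2\rho$ as $\rho\to\infty$ (Theorem 3). The leading constant is therefore exact.
- For $R>R_1$ and a nonempty open set of coefficients, drift plus regret plus imbalance is $\Omega(T)$ for every algorithm, even a centralized one that knows the request (Theorem 4).

Section II sets up the model and Section III gives the results. Section IV works out an example and Section V concludes. The lemmas are proved in Section VI.

## II. PROBLEM FORMULATION

### A. BESS Model

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. Power is measured in energy per step, and all ratings are positive. At step $t\ge1$ the fleet is asked to absorb $r_t$. The sign of $r_t$ is $\sigma_t$, taken as $+$ if $r_t=0$. Put $X(t)=\sum_{s\le t}r_s$.

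For $0<R\le P(\mathcal V)$ and $H>0$, the request is *$(R,H)$-neutral* if $|r_t|\le R$ and $|X(t)-X(s)|\le H$ at all times $s,t$.

Stored energies, measured from their initial values, evolve as

$$x_i(t)=x_i(t-1)+\sigma_tv_{i,t},\qquad 0\le v_{i,t}\le P_i,\qquad x_i(0)=0.\tag{2}$$

Battery $i$ *moves* if $v_{i,t}>0$ and is *unsaturated* if $v_{i,t}<P_i$. We write $x_A=\sum_{i\in A}x_i$. The *oscillation* of a sequence is its supremum minus its infimum. The *drift* $D(T)$ is the largest oscillation of any $x_i$ on $[0,T]$.

### B. Cost Model

For a direction $\sigma\in\{+,-\}$, define the *depth*

$$m_i^\sigma(t)=\max\big\{\sigma(x_i(t)-x_i(s)):\ 0\le s\le t,\ \ \sigma x_i(q)\le\sigma x_i(t)\text{ for }s\le q<t\big\}.\tag{3}$$

This is the depth of the rainflow half cycle that further motion in direction $\sigma$ would extend. Indeed, removing a nested full cycle does not change (3), and on a rainflow residue ending in direction $\sigma$ it equals the last range. The *strict depth* $\hat m_i^\sigma(t)\le m_i^\sigma(t)$ is defined in the same way with $\sigma x_i(q)<\sigma x_i(t)$.

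A half cycle of depth $m$ costs $a_im^b$, where $a_i>0$ and $b>1$. Define the *stiffness* $\kappa_i=(ba_i)^{1/(b-1)}$ and the *heterogeneity* $\rho=\max_i\kappa_i/\min_i\kappa_i$.

Let $\mu_{i,t}(w)$ be the value that $m_i^{\sigma_t}(t)$ would take if $v_{i,t}=w$. This function is strictly increasing and right-continuous, and its left limit is the strict depth. The stage cost is the aging increment plus the power wear:

$$f_{i,t}(v)=\int_0^v\big(\kappa_i\mu_{i,t}(w)\big)^{b-1}dw+\theta_iv^2,\qquad\theta_i\ge0.\tag{4}$$

### C. Optimization Problem Formulation

*Myopic dispatch* solves, at every step,

$$\min\sum_if_{i,t}(v_i)\quad\text{subject to}\quad\sum_iv_i=|r_t|,\quad0\le v_i\le P_i.\tag{5}$$

The objective is strictly convex. The solution is therefore unique and, for a fixed sign, continuous in $|r_t|$.

**Remark 1.** Problem (5) idealizes problem (17) of [1]. We assume no losses, an undelayed common mode signal and an exogenous request. We also give half cycles a constant weight, as in [5], whereas [1] includes a factor computed from their time indices. SoC limits are omitted except in Remark 3, so $D(T)$ measures the capacity needed to keep them inactive. Allocation in proportion to the ratings gives $D(T)\le H$. Any larger drift is thus caused by the cost minimization.

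## III. LIMITS OF ENERGY-NEUTRAL DISPATCH

In Sections III.A–D, dispatch is myopic. In Sections III.A–C, the request is any $(R,H)$-neutral sequence.

### A. Depth and Merit Order

**Lemma 1.** *The following hold for the trajectory $x$ of any battery.*

*(a) Suppose $s<t$ and $\sigma(x(t)-x(s))\ge L>0$. Let $t'$ be the first maximizer of $\sigma x$ on $[s,t]$. Then $t'>s$, the battery moves in direction $\sigma$ at $t'$, and $\hat m^\sigma(t')\ge L$.*

*(b) If $s\le t$, and either $s=0$ or $\sigma x(s)>\sigma x(t)$, then $m^\sigma(t)\le\max_{s\le q\le t}\sigma(x(t)-x(q))$.*

*(c) If $t<t'$, $m^\sigma(t)\ge L$ and $m^{-\sigma}(t')\ge L$, then $x$ has oscillation at least $L$ on $[t,t']$.*

*(d) Given $L>0$ and the history up to $t_0$, there is a direction $\tau$ with the following property. As long as $x$ stays within $3L$ of $x(t_0)$, we have $m^\tau(t)\le6L$, and also $m^{-\tau}(t)\le6L$ whenever $\tau(x(t)-x(t_0))>0$.*

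*Proof.* See Appendix A. □

We call $\tau$ the *open direction at scale $L$*. Put

$$G=\left(\frac{2\max_i\theta_iP_i}{1-2^{1-b}}\right)^{1/(b-1)},\qquad g=\frac{G}{\min_i\kappa_i}.$$

A step is *$L$-deep* if some battery moves with strict depth at least $L$. The *shallow set* of such a step is

$$C_t(L)=\{j:\ m_j^{\sigma_t}(t)<L/(2\rho)\}.$$

It contains no battery that moves with strict depth at least $L$.

**Lemma 2.** *If $i$ moves and $j$ is unsaturated at step $t$, then*

$$\kappa_i\hat m_i^{\sigma_t}(t)\le\max\{2\kappa_jm_j^{\sigma_t}(t),\,G\}.\tag{6}$$

*Consequently, $P(C_t(L))<R$ at every $L$-deep step with $L>g$.*

*Proof.* See Appendix B. □

The threshold $R_1$ enters through a direct consequence of (1):

$$\text{if }R\le R_1,\text{ two sets of rating less than }R\text{ cannot cover }\mathcal V.\tag{7}$$

### B. Bounded Drift

Put $\Lambda(h)=8\rho^2(h+g)$.

**Lemma 3.** *Let $S\subseteq\mathcal V$ with $|S|\ge2$, and let $x_S$ have oscillation at most $h>0$. At every $L$-deep step with $L\ge\Lambda(h)$, the set $C_t(L)\cap S$ is nonempty. If it equals $\{k\}$, then $P(S\setminus\{k\})<R$.*

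*Proof.* See Appendix C. □

**Theorem 1.** *If $R\le R_0$, myopic dispatch of any $(R,H)$-neutral request satisfies $D(T)\le72\rho^4(H+g)$ for all $T$.*

*Proof.* Consider an $L$-deep step with $L\ge\Lambda(H)$, and apply Lemma 3 to $S=\mathcal V$. If $C_t(L)=\{k\}$, then both $\{k\}$ and its complement have rating less than $R$, contrary to (7). Hence $|C_t(L)|\ge2$. For $N=2$ this is impossible, and Lemma 1(a) gives $D(T)\le\Lambda(H)$.

Let $N\ge3$. Since $P(C_t(L))<P_2+P_3$, we must have $C_t(L)=\{1,k\}$ for some $k\ne1$. So battery 1 never moves with strict depth at least $\Lambda(H)$. By Lemma 1(a), its oscillation is at most $\Lambda(H)$.

For $S=\mathcal V\setminus\{1\}$, the oscillation of $x_S=X-x_1$ is therefore at most $h=H+\Lambda(H)$. At a $\Lambda(h)$-deep step, Lemma 3 would give $P(S\setminus\{k\})<R$, while $P(\{1,k\})<R$. This contradicts (7). No such step exists, so $D(T)\le\Lambda(h)=8\rho^2(1+8\rho^2)(H+g)$. □

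### C. Sublinear Drift

The *play* of width $L$ starts at $y_i^L(0)=0$. Its value $y_i^L(t)$ is the projection of $y_i^L(t-1)$ onto $[x_i(t)-L,\,x_i(t)+L]$. For fixed $T$, let

$$V(L)=\sum_i\sum_{t=1}^T|y_i^L(t)-y_i^L(t-1)|.$$

This is the motion of the fleet that remains visible at scale $L$. The next lemma shows that, up to a boundary term, motion at one scale requires twice as much motion at a smaller scale.

**Lemma 4.** *Let $R\le R_1$, $K=4(N+2)\rho$ and $\ell\ge\ell_0:=H+R+g$. Then*

$$V(\ell)\ge2V(K\ell)-(2N+1)\ell.$$

*Proof.* See Appendix D. □

**Theorem 2.** *If $R\le R_1$, myopic dispatch of any $(R,H)$-neutral request satisfies, for all $T\ge1$,*

$$D(T)\le5(H+R+g)\,T^{\,1-1/\log_2(8(N+2)\rho)}.$$

*Proof.* A play moves no more than its battery, so $V(\ell_0)\le RT$. Since $K\ge N+1$, Lemma 4 gives by induction

$$V(K^n\ell_0)\le2^{-n}RT+K^n\ell_0.$$

Also $D(T)\le V(L)+2L$ for every $L$. Hence $D(T)\le2^{-n}RT+3K^n\ell_0$.

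Take $n=\lfloor\log T/\log(2K)\rfloor$ and $\alpha=1-1/\log_2(2K)$. Then $K^n\le T^\alpha$ and $2^{-n}T\le2T^\alpha$, which proves the bound. □

### D. A Request Attaining the Sublinear Rate

Suppose $R_0<R\le R_1$. Then $R>P_2+P_3$ and $N\ge4$. We make batteries 1, 2, 3 *soft* and the others *stiff*, and write $z=\sum_{i\ge4}x_i$. The request will transfer energy between two soft batteries in batches, using the third as a buffer. Each batch consists of two smaller transfers of the same kind, which matches the factor 2 in Lemma 4.

Fix $0<\delta\le1/100$ and set

$$\eta=\min\{R-P_2-P_3,\ P_1/2\},\qquad B=R(4R/\eta)^3,\qquad\xi=\delta\eta/64.$$

For a real number $Q\ge4B/\xi$, set

$$\gamma=\frac{\delta}{6Q},\qquad L_n=\frac{4B}{\delta}Q^n,\qquad e_n=\delta L_n.$$

Note that $\delta Q\ge3$. Choose the stiffnesses

$$\kappa_1=\max\{1,G/B\},\quad\kappa_2=\frac{4B}{\xi}\kappa_1,\quad\kappa_3=\frac{4B}{\xi}\kappa_2,\quad\kappa_i=\frac{2N\kappa_3}{\gamma}\ \ (i\ge4).\tag{8}$$

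A step is *$M$-cheap* if some unsaturated soft battery has depth at most $M$ in the direction of the step. For $M\ge B$, inequality (6) bounds the strict depth of a stiff battery moving at such a step by $\gamma M/N$. Lemma 1(a) then gives

$$\sigma(z(t)-z(s))\le\gamma M\quad\text{if all steps of sign }\sigma\text{ in }(s,t]\text{ are }M\text{-cheap.}\tag{9}$$

Under a request of magnitude $R$, any soft battery $i$ and the stiff batteries together move by at least $\eta$. By continuity, for each sign $\sigma$ and each $w\in(0,\eta]$, some request of magnitude at most $R$ moves them by exactly $w$ in total. We call this an *$(i,\sigma,w)$-step*. It leaves $i$ unsaturated.

Such a step may also displace the other two soft batteries. The next lemma undoes this.

**Lemma 5.** *From any history there is a request sequence $\mathrm{Push}(i,\sigma,w)$ of at most $B/R$ steps, each of magnitude at most $R$. It consists of an $(i,\sigma,w)$-step followed by $B$-cheap steps. At its end, $x_i$ and $z$ are within $2\xi$ of their values just after the first step. The other two soft batteries are within $2\xi$ of their values just before it.*

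*Proof.* See Appendix E. □

---

**Algorithm 1:** Request generator $\mathrm{Move}_n(j,\sigma,d,i)$

**Input:** level $n$, soft battery $j$, direction $\sigma$, distance $d$, soft partner $i\ne j$.

Let $k$ be the third soft battery. Let $\Delta$ denote change since the call, and $X$ the current cumulative request.

1. If $n=0$, repeat the following *round* while $\sigma\Delta x_j<d$:
   - run $\mathrm{Push}(i,-\sigma,\eta/2+\sigma X)$;
   - run $\mathrm{Push}(j,\sigma,-\sigma X)$.
2. If $n\ge1$, put $L=L_{n-1}$ and let $\tau$ be the open direction of $k$ at scale $L$. Repeat the following *leg* while $\sigma\Delta x_j<d$:
   - take the next target $p$ from $\tau L,\ 2\tau L,\ \tau L,\ 2\tau L,\dots$;
   - put $\sigma'=\operatorname{sgn}(p-\Delta x_k)$ and $d'=|p-\Delta x_k|$;
   - if $\sigma'=\sigma$, run $\mathrm{Move}_{n-1}(k,\sigma',d',i)$ (an *idle* leg);
   - otherwise run $\mathrm{Move}_{n-1}(k,\sigma',d',j)$ (a *productive* leg).

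---

**Remark 2.** Myopic dispatch is deterministic. Algorithm 1 therefore defines a fixed request, although it is described by feedback.

The *corridor* of a call is the condition $\sigma\Delta x_j\in[-e_n,d+e_n]$. A call is *admissible* if:

- $0<d\le(1+\delta)L_n$;
- $|X|\le8\xi$ at its start;
- $m_j^\sigma\le6L_n$ along every continuation of the history, for as long as $j$ stays in the corridor.

**Lemma 6.** *An admissible call ends within $T_n=T_0((2+16\delta)Q)^n$ steps, where $T_0=16BL_0/(\eta R)$. Moreover:*

*(a) battery $j$ stays in the corridor and ends with $\sigma\Delta x_j\ge d$;*

*(b) $|\Delta x_k|\le e_n$ throughout;*

*(c) $|X|\le2B$ throughout, and $|X|\le8\xi$ at the end;*

*(d) every step of sign $\sigma$ is $6L_n$-cheap, and every step of sign $-\sigma$ is $6L_n$-cheap or leaves $i$ unsaturated.*

*Proof.* See Appendix F. □

**Theorem 3.** *Let $R_0<R\le R_1$, and fix $b>1$ and $\theta_i\ge0$. There is $H$, depending only on $R$ and the ratings, with the following property. For every $\varepsilon>0$ and all sufficiently large $\rho$, there are aging coefficients of heterogeneity $\rho$ and an $(R,H)$-neutral request for which myopic dispatch has*

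$$D(T)=\Omega\big(T^{\,1-(1+\varepsilon)/\log_2\rho}\big).$$

*Proof.* For $n=0,1,2,\dots$ in turn, run $\mathrm{Move}_n(1,\tau_n,L_n,2)$, where $\tau_n$ is the current open direction of battery 1 at scale $L_n$. Each call is admissible by Lemmas 1(d) and 6(c). The resulting request is $(R,4B)$-neutral.

Call $n$ ends by time $2T_n$ and moves battery 1 by at least $L_n$. Hence $D(T)=\Omega(T^\alpha)$, where

$$1-\alpha=\frac{\log_2(2+16\delta)}{\log_2((2+16\delta)Q)}.$$

Fix $\delta$ with $\log_2(2+16\delta)<1+\varepsilon$. By (8), $\rho=12N(4B/\xi)^2Q/\delta$, which is a fixed multiple of $Q$. Thus every large $\rho$ occurs, and $1-\alpha\le(1+\varepsilon)/\log_2\rho$ once $\rho$ is large enough. □

### E. A Lower Bound for Every Algorithm

Now allow any dispatch satisfying (2), with the costs (4) computed on its own trajectory. Let $F_t(u)$ be the optimal value of (5) with total $u$ in place of $|r_t|$. Define

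$$\mathrm{Reg}(T)=\sum_{t\le T}\Big[\sum_if_{i,t}(v_{i,t})-F_t\Big(\sum_iv_{i,t}\Big)\Big],\qquad\mathrm{Vio}(T)=\sum_{t\le T}\Big|\sum_iv_{i,t}-|r_t|\Big|.$$

All summands are nonnegative. Also put

$$\pi_i=\frac{1/\kappa_i}{\sum_j1/\kappa_j},\qquad A=\{i:\ \pi_iR>P_i\}.$$

The shares $\pi_i$ equalize marginal aging costs on a fresh half cycle. The set $A$ consists of the batteries that these shares would overload at peak power.

**Theorem 4.** *Suppose $P(A^c)<R$. There are a periodic zero-mean request with $|r_t|\le R$ and constants $c_1,c_2>0$ such that every dispatch obeying (2) satisfies*

$$D(T)+\mathrm{Reg}(T)+\mathrm{Vio}(T)\ge c_1T-c_2.\tag{10}$$

*For every $R\in(R_1,P(\mathcal V)]$, the hypothesis holds on a nonempty open set of aging coefficients. For $R=P(\mathcal V)$, it holds unless all products $\kappa_iP_i$ are equal.*

*Proof.* Put $\nu=R-P(A^c)$, $\zeta=\min\{\nu/(4N),P_1/4\}$ and $J=\lceil2R/P_1\rceil$. For $i\in A$ and any $j$, we have $\kappa_j\pi_jR=\kappa_i\pi_iR>\kappa_iP_i$. We can therefore choose an integer $n$ so large that all $h_j:=\pi_j(n-1)R-2\zeta$ are positive and

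$$(\kappa_jh_j)^{b-1}\ge(\kappa_inP_i)^{b-1}+2\theta_iP_i+1\qquad(i\in A,\ j\in\mathcal V).\tag{11}$$

One period consists of $n$ steps of $+R$, then $(n-1)J$ *slow* steps of $-R/J$, then one step of $-R$. Put $\omega=\zeta/(nJ)$. A period is *good* if it contributes less than $\omega$ to Reg and at most $\zeta$ to Vio.

We claim that, in a good period, each $i\in A$ ends the slow phase at most $2\zeta$ above its level at the start of the period. Suppose some $i\in A$ does not. At every slow step, $v_{i,t}\le R/J+\zeta\le3P_1/4$. So $v_{i,t}$ could be raised by $\omega$, and $i$ would still be above its starting level. By Lemma 1(b), its depth would be at most $nP_i$. Its marginal cost would be at most $(\kappa_inP_i)^{b-1}+2\theta_iP_i$.

The fleet discharges at least $(n-1)R-\zeta$ in the slow phase. Some battery $j$ therefore discharges at least $h_j+\zeta$. We have $j\ne i$, because (11) gives $h_i>nP_i$.

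There are fewer than $nJ$ slow steps, and $nJ\omega=\zeta$. Hence some slow step has $v_{j,t}\ge\omega$. Take the last one. Before the final amount $\omega$ of that step, $j$ has already discharged at least $h_j$ monotonically. Its marginal cost on that amount is thus at least $(\kappa_jh_j)^{b-1}$. By (11), shifting $\omega$ from $j$ to $i$ saves at least $\omega$. This contradicts goodness and proves the claim.

In the last step of a good period, $A$ discharges at least $\nu-\zeta$. Over the whole period, $x_A$ therefore falls by at least $\nu-\zeta-2(N-1)\zeta\ge\nu/2$. Here we used $A\ne\mathcal V$, which follows from $R\le P(\mathcal V)$. In any period, $x_A$ rises by at most $nP(\mathcal V)$.

Suppose that $\beta$ of the $M$ complete periods up to $T$ are not good. Then

$$ND(T)\ge(M-\beta)\frac\nu2-\beta nP(\mathcal V),\qquad\beta\le\frac{\mathrm{Reg}(T)}\omega+\frac{\mathrm{Vio}(T)}\zeta.$$

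These inequalities imply (10).

If $R>R_1$, choose $A_0$ with $P(A_0)<R$ and $P(A_0^c)<R$. The conditions $\pi_i>P_i/R$ for $i\in A_0$ define a nonempty open set of coefficients, on which $A\supseteq A_0$. If $R=P(\mathcal V)$, the hypothesis says that $A\ne\emptyset$. This fails only when $\pi_i=P_i/R$ for all $i$. □

Myopic dispatch has $\mathrm{Reg}=\mathrm{Vio}=0$, so it drifts linearly on this request. By Theorem 2, no bound of the form (10) holds for $R\le R_1$.

**Remark 3.** The regret in [1] compares with $F_t(|r_t|)$. If marginal costs are bounded by $C_f$, as assumed there, it differs from $\mathrm{Reg}(T)$ by at most $C_f\mathrm{Vio}(T)$.

Theorem 4 also extends to finite SoC limits imposed on both the dispatch and $F_t$. Let $Z(T)$ count the steps that some battery $i$ begins within $P_i$ of a limit. Declare the periods containing such steps not good. The exchange above remains feasible in good periods, and $D(T)$ is now bounded. Hence $\mathrm{Reg}(T)+\mathrm{Vio}(T)+Z(T)=\Omega(T)$. On this request, sublinear regret and imbalance force the fleet to have a battery near an SoC limit for a positive fraction of the time.

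## IV. CASE STUDY

The fleet in [1] has five batteries of 1 MW and 2 MWh, controlled every 0.1 s. Formula (1) gives $R_0=2$ MW and $R_1=3$ MW, so these ratings admit all three regimes.

The linear regime can be computed exactly in our model. Take $b=2$, and let the coefficients $a_i,\theta_i$ of batteries 3–5 be twice those of batteries 1–2. Repeat the following 23 s request.

| Phase | Request | Duration | Each of 1–2 | Each of 3–5 |
|---|---|---|---|---|
| 1 | +5 MW | 10 s | +10 MJ | +10 MJ |
| 2 | −3.5 MW | 10 s | −10 MJ | −5 MJ |
| 3 | −5 MW | 3 s | −3 MJ | −3 MJ |
| Period | zero mean | 23 s | −3 MJ | +2 MJ |

Phases 1 and 3 have only one feasible allocation. In phase 2, every battery retraces its rise from phase 1. Batteries 1–2 have twice the depth and power of the others, at half the coefficients. Marginal costs are therefore equal, and the allocation solves (5).

The cumulative request stays within a band of 50 MJ, about 0.14% of the fleet's capacity. Yet batteries 1–2, started half full, are empty after 1200 periods, which is less than eight hours.

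## V. CONCLUSION

For lossless fleets with a common stress exponent, the worst-case drift of myopic rainflow dispatch is bounded up to $R_0$, polynomial but sublinear up to $R_1$, and linear beyond $R_1$. Above $R_1$, sublinear regret and imbalance cannot in general be combined with neutrality, whatever the learning rates or communication network. The benchmark or the class of requests must change.

Theorem 3 needs very large heterogeneity. We have not determined the exact exponent for moderate $\rho$, or whether a closed generation-control loop would produce these requests.

## VI. APPENDIX

### A. Proof of Lemma 1

(a) All earlier values of $\sigma x$ on $[s,t']$ are strictly smaller than $\sigma x(t')$. So $s$ is allowed in the definition of the strict depth.

(b) No starting time before $s$ is allowed in (3).

(c) Take $\sigma=+$. Let $s$ and $s'$ attain the depths at $t$ and $t'$.

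- If $s'\ge t$, then $x(s')-x(t')\ge L$ proves the claim.
- If $s\le s'<t$, then $x(t)\ge x(s')\ge x(t')+L$.
- If $s'<s$, then $x(t')\le x(s)\le x(t)-L$.

(d) Let $s\le t_0$ be the last time with $|x(s)-x(t_0)|>3L$, and let $\tau$ be the sign of $x(s)-x(t_0)$. If there is no such time, take $s=0$ and $\tau=+$. Part (b) with this $s$ bounds $m^\tau$. Part (b) with $s=t_0$ bounds $m^{-\tau}$. □

### B. Proof of Lemma 2

Inequality (6) is trivial for $i=j$. For $i\ne j$, shifting a small amount from $i$ to $j$ cannot reduce the cost. Hence

$$(\kappa_i\hat m_i)^{b-1}\le(\kappa_jm_j)^{b-1}+2\theta_jP_j.$$

If $\kappa_i\hat m_i>2\kappa_jm_j$, this gives $(1-2^{1-b})(\kappa_i\hat m_i)^{b-1}\le2\theta_jP_j$, so $\kappa_i\hat m_i\le G$.

Now let $i$ move with strict depth at least $L>g$. By (6), every member of $C_t(L)$ is saturated. Thus $P(C_t(L))\le|r_t|-v_{i,t}<R$. □

### C. Proof of Lemma 3

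Take $\sigma_t=+$ and suppose $|C_t(L)\cap S|\le1$. The set $S'=S\setminus C_t(L)$ is nonempty. For each $j\in S'$, choose $s_j$ such that

$$x_j\le x_j(t)\ \text{ on }[s_j,t],\qquad x_j(s_j)\le x_j(t)-L/(2\rho).$$

Let $s=\max_js_j$. Then $x_{S'}(t)-x_{S'}(s)\ge L/(2\rho)>h$. Hence $S'\ne S$, so $S'=S\setminus\{k\}$ for some $k$, and

$$x_k(s)-x_k(t)\ge L':=L/(2\rho)-h>2\rho(h+g).$$

Let $t'$ be the first minimizer of $x_k$ on $[s,t]$. By Lemma 1(a), it is an $L'$-deep discharging step.

Every battery in $S$ is at most as high at $t'$ as at $t$, and the differences sum to at most $h$. For $j\in S'$ we therefore have $x_j(t')\ge x_j(t)-h>x_j(s_j)$. Lemma 1(b), applied from $s_j$, gives

$$m_j^-(t')\le x_j(t)-x_j(t')\le h<L'/(2\rho).$$

Thus $S'\subseteq C_{t'}(L')$, and Lemma 2 gives $P(S')<R$. □

### D. Proof of Lemma 4

Put $L=K\ell$. A play moves only in the direction of its battery. We need two further facts, which we verify for upward moves.

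*A move of $y_i^L$ is matched by a move of $y_i^\ell$ that is at least as large.* We have

$$y_i^L(t)+L=\operatorname{median}\{y_i^L(t-1)+L,\ x_i(t),\ x_i(t)+2L\}.$$

By induction, $y_i^L+L\ge y_i^\ell+\ell$. The upward move at width $L$ is $(x_i(t)-L-y_i^L(t-1))_+$, so it is no larger than the move at width $\ell$.

*If $y_i^L$ moves at $t$, the step is $L$-deep.* Let $s<t$ be the time of its last downward move, or $0$ if there is none. Then $x_i(s)\le y_i^L(t-1)$. On $[s,t-1]$ we also have $x_i\le y_i^L(t-1)+L<x_i(t)$. Hence $\hat m_i^+(t)>L$.

Now list the steps up to $T$ at which some play of width $L$ moves. Divide the list into maximal runs of equal sign. A *block* consists of all time steps from the first to the last member of a run.

Suppose a block contributes $W$ to $V(L)$. The plays of width $\ell$ move by at least $W$ in the block's direction. Their sum stays within $N\ell$ of $X$, so its net change is at most $2N\ell+H\le(2N+1)\ell$. The block therefore contributes at least $2W-(2N+1)\ell$ to $V(\ell)$.

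Let $t$ end one block and $t'$ begin the next. These are $L$-deep steps of opposite signs. By Lemma 2 and (7), some battery $j$ lies outside both shallow sets. By Lemma 1(c), its oscillation on $[t,t']$ is at least $L/(2\rho)=(2N+4)\ell$. During the steps strictly between $t$ and $t'$, its play of width $\ell$ thus moves by at least

$$(2N+4)\ell-R-2\ell\ge(2N+1)\ell.$$

Summing over blocks and gaps cancels every loss but one. □

### E. Proof of Lemma 5

Make the $(i,\sigma,w)$-step. Let $p_j$ be the value to which soft battery $j$ is to be restored. It has taken this value either just before or just after that step.

Run one phase for each of $j=3,2,1$, in this order. While $u=|p_j-x_j|>\xi$, make a

$$\big(j,\ \operatorname{sgn}(p_j-x_j),\ \min\{\eta,\,u-\xi/2\}\big)\text{-step}.$$

Battery $j$ stays strictly short of $p_j$, so all steps of a phase have the same sign.

As long as the push has used at most $B/R$ steps, every battery has oscillation at most $B$ during it. Lemma 1(b) then bounds the depth of $j$ by $B$, so the step is $B$-cheap. By (9), $z$ moves by at most $\gamma B\le\xi/2$ during the phase. Each step therefore reduces $u$ by at least $\eta/2$ or ends the phase.

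If $n\ge1$ steps of the push precede a phase, then initially $u\le nR$. The phase takes at most $2nR/\eta+1$ steps, which brings the total to at most $4nR/\eta$. By induction, all three phases finish within the assumed budget of $(4R/\eta)^3=B/R$ steps.

In phase $j$, inequalities (6) and (8) bound the strict depth of any moving soft battery $j'>j$ by $2\kappa_jB/\kappa_{j'}\le\xi/2$. By Lemma 1(a), that battery moves by at most $\xi/2$ in the whole phase. Each soft battery thus ends within $\xi+2(\xi/2)=2\xi$ of its target. The three phases move $z$ by at most $3\xi/2$. □

### F. Proof of Lemma 6

By symmetry, take $\sigma=+$. We use induction on $n$.

*Level 0.* By Lemma 5, a push changes $X$ by its signed size, up to an error of $8\xi$. The two pushes of a round therefore leave $X$ within $8\xi$ of $-\eta/2$ and of $0$, respectively. Both sizes are within $8\xi$ of $\eta/2$, so they lie in $(0,\eta]$. Throughout, $|X|\le\eta+B\le2B$. This proves (c).

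A round moves each battery by at most $2B\le e_0$. A round that starts with $0\le\Delta x_j<d$ thus stays in the corridor. By admissibility, the first step of the push on $j$ is $6L_0$-cheap. The first step of the push on $i$ leaves $i$ unsaturated, and all other steps are $B$-cheap. This gives (d) for the round.

By (9), the stiff batteries take at most $6\gamma L_0=4B/Q\le\xi$ in the first step of the push on $j$. The round therefore raises $x_j$ by at least

$$(\eta/2-8\xi)-\xi-4\xi\ge\eta/4.$$

It follows that (a) and (d) hold throughout, and that there are at most $4d/\eta+1\le8L_0/\eta$ rounds. This gives the time bound $T_0$. Finally,

$$|\Delta x_k|\le4\xi\cdot8L_0/\eta+2B=e_0,$$

which proves (b).

*Level $n\ge1$.* Write $L=L_{n-1}$ and $e=e_{n-1}=\delta L$. We will use

$$e\ge4B,\qquad6\gamma L_n=e,\qquad e_n\ge3L,\qquad L\ge R.$$

We first check, leg by leg, that the calls are admissible. Each completed leg ends within $e$ of its target, with $|X|\le8\xi$. The next distance therefore satisfies $L-e\le d'\le L+e$. Its corridor lies within $|\Delta x_k|\le2L+2e\le3L$. If its direction is $-\tau$, its corridor also lies within $\tau\Delta x_k\ge L-e>0$. Lemma 1(d) supplies the required depth bound $6L$.

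The induction hypothesis thus applies to every leg. This proves (b) and (c).

In an *idle leg*, $j$ is the third battery and changes by at most $e$. Property (d) is inherited directly.

In a *productive leg*, $k$ moves down with partner $j$. Its negative steps are $6L$-cheap. Its positive steps are $6L$-cheap or leave $j$ unsaturated. By admissibility of the level-$n$ call, all its steps are therefore $6L_n$-cheap as long as $j$ has stayed in its corridor.

Up to any such time, (9) bounds the change of $z$ during the leg by $e$. The changes of $x_i$ and $X$ are also at most $e$. Since

$$x_j=X-x_i-x_k-z,$$

the change of $x_j$ during the leg lies in $[-4e,\,L+5e]$. At the end of the leg it is at least $L-4e$.

At most two idle legs precede the first productive leg, and at most one separates consecutive productive legs. As long as $j$ has stayed in its corridor, every leg thus begins with $-2e\le\Delta x_j<d$, and

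$$-L\le-6e\le\Delta x_j\le d+L+5e\le d+2L.$$

One more step changes $x_j$ by at most $R\le L$. Since $e_n\ge3L$, it cannot take $j$ out of the corridor. By induction on time, $j$ never leaves it. This proves (d), and (a) follows once the call terminates.

Among the first $2q+1$ legs, at least $q$ are productive. After them, $\Delta x_j\ge q(L-5e)-e$. The number of legs is therefore at most

$$2\left\lceil\frac{d+e}{L-5e}\right\rceil+1\le2(1+7\delta)Q+4\le(2+16\delta)Q.$$

Each leg takes at most $T_{n-1}$ steps, which gives the bound $T_n$. □

## REFERENCES

[1] Y. Xu, A. Parisio, Z. Li, Z. Dong, and Z. Ding, "Optimization-based ramping reserve allocation of aggregated BESS for AGC enhancement," arXiv:2204.11270.

[2] M. Elsaadany and M. R. Almassalkhi, "Making aggregations reliable: Realizability guarantees for battery fleets with heterogeneous power and energy limits," arXiv:2606.01562, 2026.

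[3] M. P. Evans, S. Tindemans, and D. Angeli, "Minimising unserved energy using heterogeneous storage units," arXiv:1807.09044, 2018.

[4] S. Li, A. Shetty, K. Poolla, and P. Varaiya, "Optimal resource procurement and the price of causality," arXiv:1906.02907, 2019.

[5] Y. Shi, B. Xu, Y. Tan, D. Kirschen, and B. Zhang, "Optimal battery control under cycle aging mechanisms in pay for performance settings," *IEEE Trans. Automat. Contr.*, vol. 64, no. 6, pp. 2324–2339, 2019.

[6] B. Xu, J. Zhao, T. Zheng, E. Litvinov, and D. S. Kirschen, "Factoring the cycle aging cost of batteries participating in electricity markets," arXiv:1707.04567, 2017.

[7] R. K. Bansal, P. You, D. F. Gayme, and E. Mallada, "Storage degradation aware economic dispatch," arXiv:2010.00683, 2020.

[8] T. R. Srinivasa, V. Deulkar, J. Bhargava, M. Hajiesmaili, and P. Shenoy, "Degradation-aware frequency regulation of a heterogeneous battery fleet via reinforcement learning," arXiv:2601.22865, 2026.

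[9] J. Bree, "Elastic-plastic behaviour of thin tubes subjected to internal pressure and intermittent high-heat fluxes with application to fast-nuclear-reactor fuel elements," *J. Strain Anal.*, vol. 2, no. 3, pp. 226–238, 1967.

[10] M. A. Krasnosel'skii and A. V. Pokrovskii, *Systems with Hysteresis*. Springer, 1989.

[11] M. Brokate, K. Dreßler, and P. Krejčí, "Rainflow counting and energy dissipation for hysteresis models in elastoplasticity," *Eur. J. Mech. A/Solids*, vol. 15, no. 4, pp. 705–737, 1996.
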